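# A SHORT PROOF OF ZASLAVSKI'S THEOREM ON THE SUBGRADIENT METHOD FOR VARIATIONAL INEQUALITIES WITH COMPUTATIONAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality in a Hilbert space whose operator is bounded on a ball around the solution and satisfies a strong monotonicity inequality relative to that solution. Zaslavski proved that the subgradient method, started suitably inside this ball, enters a prescribed neighborhood of the solution and stays there, provided the step sizes are small and bounded away from zero and the errors are uniformly small. We prove his theorem, with its original constants, by one induction without case distinctions. The same induction gives a geometric rate of approach to the neighborhood and allows larger errors.

2010 *Mathematics Subject Classification*: 58E35, 65K15.

*Key words and phrases*: Nonsummable errors, Projection method, Shrinking balls, Variational inequality.

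## 1. INTRODUCTION

Projection methods are a basic tool for variational inequalities [3]. Their errors in finite precision are small but need not be summable, so one can only ask that the iterates eventually stay near a solution; see [11] for many results of this kind. Zaslavski [10] obtained such a result for the subgradient method. Our purpose is to simplify its proof.

Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $C\subset X$ be nonempty, closed and convex. We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, and $C_r$ for the set of points at distance at most $r$ from $C$. The only outside result we need is the following standard fact [1, Theorem 3.16 and Proposition 4.16].

**Proposition 1.1.** *Every $x\in X$ has a unique nearest point $P_C(x)$ in $C$, and $\|P_C(x)-P_C(y)\|\le\|x-y\|$ for all $x,y\in X$.*

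Throughout, $f:X\to X$ is a mapping, $\bar r,\alpha\in(0,1)$, and $u_*$ is a point such that

$$u_*\in C,\qquad \langle f(u_*),u-u_*\rangle\ge0\quad(u\in C),\tag{1.1}$$

$$\langle f(x),x-u_*\rangle\ge\alpha\|x-u_*\|^2\quad(x\in C_{\bar r}).\tag{1.2}$$

No continuity of $f$ is assumed. The following is Theorem 1.1 of [10].

**Theorem 1.1** (Zaslavski). *Fix $\epsilon\in(0,1)$ and $M_0,M_1>1$. Suppose that $f$, the step sizes $\tau_i$, the positive integer $k_0$ and the error bound $\delta>0$ satisfy*

$$\|f(x)\|\le M_1\quad(x\in B(u_*,M_0+1)),\tag{1.3}$$

$$0<\tau_1^*<\tau_0^*<\frac{\alpha\epsilon^2}{8M_1^2},\tag{1.4}$$

$$\tau_1^*\le\tau_i\le\tau_0^*\quad(i\ge0),\tag{1.5}$$

$$k_0>\frac{16(M_0+1)^2}{\alpha\tau_1^*\epsilon^2},\tag{1.6}$$

$$\delta<\frac{\bar r}{2},\qquad 4\delta(M_0+2+M_1)<\frac{\alpha\tau_1^*\epsilon^2}{16}.\tag{1.7}$$

*If a sequence $\{x_i\}_{i=0}^\infty$ in $X$ satisfies*

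$$\|x_0-u_*\|\le M_0,\tag{1.8}$$

$$\|x_{i+1}-P_C(x_i-\tau_if(x_i))\|\le\delta\quad(i\ge0),\tag{1.9}$$

*then $\|x_i-u_*\|\le\epsilon$ whenever $i\ge k_0$.*

The proof in [10], which is the only one we know of, uses three lemmas and has three stages. An induction with two cases bounds the iterates. A telescoping sum and an argument by contradiction show that some iterate lies in $B(u_*,\epsilon/2)$. A second induction with two cases keeps all later iterates in $B(u_*,\epsilon)$.

We follow the radius of a ball containing the iterate, instead of the distance of the iterate from $u_*$. That distance may increase near $u_*$, but an enclosing radius $r\in[\epsilon,M_0+1]$ shrinks by a fixed factor wherever the iterate lies in the ball. With

$$R=M_0+1,\qquad\theta=\alpha\tau_1^*/4,$$

one induction then gives

$$\|x_i-u_*\|\le r_i:=\max\{\epsilon,\,(1-\theta)^{i-1}R\}\quad(i\ge1).\tag{1.10}$$

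This estimate replaces all three stages. Since the error is added to a radius and not to a squared distance, there are also no cross terms to control.

**Remark 1.** The proof of (1.10) does not use (1.6), and it uses (1.4) and (1.7) only through the weaker conditions

$$0<\tau_1^*\le\tau_0^*\le\frac{\alpha\epsilon^2}{2M_1^2},\qquad\delta\le\min\{\bar r,\theta\epsilon\}.\tag{1.11}$$

Under (1.11) and the remaining hypotheses, accuracy $\epsilon$ therefore holds for all $i\ge1+\theta^{-1}\log(R/\epsilon)$. If $\tau_1^*$ is of order $\epsilon^2$ and the other data are fixed, this lowers the iteration bound from order $\epsilon^{-4}$ to $\epsilon^{-2}\log(1/\epsilon)$. It also raises the admissible error from order $\epsilon^4$ to $\epsilon^3$.

**Remark 2.** The bound $\theta\epsilon$ in (1.11) cannot be enlarged by more than a factor of $4$. Indeed, take $X=C=\mathbb R$, $u_*=0$, $f(x)=\alpha x$, $M_1=R$ and $\tau_i=\tau_1^*$. The sequence $x_0=0$, $x_{i+1}=(1-\alpha\tau_1^*)x_i+\delta$ satisfies (1.9) and tends to $\delta/(4\theta)$.

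The ingredients of our argument are known. The expansion of the square in Lemma 2.1 is classical; it appears in [10, Lemma 2.1], and the resulting inequality also in [6]. For the exact subgradient method with a constant step, bounded subgradients and a growth condition on a convex objective, geometric convergence up to a tolerance was proved by Nedić and Bertsekas [8] and by Johnstone and Moulin [5, Theorem 1], who also give bounds in the form of a maximum. Induction on geometrically shrinking radii goes back to the work of Shor [9] and Goffin [4] on geometrically decreasing steps; see also [2, Section 5]. Adding errors to unsquared distances is the usual treatment of perturbed contractions, as in [7]. Our contribution is to combine these devices so that one induction handles the errors, the varying steps and the merely local bound (1.3).

Section 2 gives the estimate for one exact step, and Section 3 derives Theorem 1.1 from it.

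## 2. AN AUXILIARY RESULT

**Lemma 2.1.** *Let $r>0$, $0<\tau\le1/2$ and $x\in C_{\bar r}\cap B(u_*,r)$. If $\tau\|f(x)\|^2\le\alpha r^2$, then*

$$\|P_C(x-\tau f(x))-u_*\|\le(1-\alpha\tau/2)\,r.$$

*Proof.* We have $P_C(u_*)=u_*$ and $1-2\alpha\tau\ge0$. Hence Proposition 1.1 and (1.2) give

$$\begin{aligned}\|P_C(x-\tau f(x))-u_*\|^2&\le\|x-u_*\|^2-2\tau\langle f(x),x-u_*\rangle+\tau^2\|f(x)\|^2\\&\le(1-2\alpha\tau)\|x-u_*\|^2+\alpha\tau r^2\\&\le(1-\alpha\tau)r^2\le(1-\alpha\tau/2)^2r^2.\qquad\blacksquare\end{aligned}$$

## 3. PROOF OF THEOREM 1.1

Conditions (1.4) and (1.7) imply (1.11), because $\epsilon<1$. As $\alpha<1<M_1$, it follows that $\tau_i\le\tau_iM_1\le1/2$ and $\delta\le\theta\le1/8$.

We prove (1.10) by induction. Proposition 1.1, (1.3), (1.8) and (1.9) give

$$\|x_1-u_*\|\le\|x_0-u_*\|+\tau_0\|f(x_0)\|+\delta\le M_0+1=r_1.$$

Suppose that $i\ge1$ and $\|x_i-u_*\|\le r_i$. By (1.9), $x_i$ lies within $\delta\le\bar r$ of a point of $C$, so $x_i\in C_{\bar r}$. Since $\epsilon\le r_i\le R$, conditions (1.3), (1.5) and (1.11) give

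$$\tau_i\|f(x_i)\|^2\le\alpha r_i^2,\qquad\delta\le\theta r_i.$$

Thus Lemma 2.1 applies, and by (1.9) and $\alpha\tau_i/2\ge2\theta$,

$$\|x_{i+1}-u_*\|\le(1-2\theta)r_i+\theta r_i=(1-\theta)r_i\le r_{i+1}.$$

This proves (1.10).

Finally, let $i\ge k_0$. By (1.6), $i\theta>4R^2/\epsilon^2>R/\epsilon$. Therefore

$$(1-\theta)^{i-1}R\le\frac Ri\sum_{j=0}^{i-1}(1-\theta)^j\le\frac R{i\theta}<\epsilon,$$

and (1.10) yields $\|x_i-u_*\|\le\epsilon$. $\blacksquare$
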